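# OPTIMAL RATES FOR THE NULL DENSITY AND THE PROPORTION OF NONNULL EFFECTS WHEN THE NONNULL MEANS ARE BOUNDED

Claude

*Autonomous unpublished manuscript*

In the Gaussian two-group model, Cai and Jin (2010) found the minimax rates for estimating the null variance, the null mean and the proportion of nonnull effects. The logarithmic factors in these rates are powers of $\sqrt{\log n}$, the highest frequency at which the characteristic function can be read directly from the data. The least favorable densities behind them are heavy tailed.

This paper determines how far the rates improve when the nonnull means lie within $M\ge1$ of the null mean. The nonnull variances are unknown and at least the null variance, the nonnull means have conditional densities of Fourier smoothness $\alpha>1$, and the proportion is at most $\varepsilon_0n^{-\beta}$ with $\beta<1/2$. Under a moment condition, matching lower and upper bounds show that $\sqrt{\log n}$ is replaced in all three rates by $(\log^2n/\min\{M,\sqrt{\log n}\})^{1/3}$. Thus improvement is possible exactly when $M=o(\sqrt{\log n})$, and for fixed $M$ every logarithmic exponent is multiplied by $4/3$. The lower bound comes from a signed scale mixture that is transported by the heat equation onto a measure of bounded mass.

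For a known null, $\beta=0$, $M=o(\sqrt{\log n})$ and no upper bound on the nonnull variances, the minimax risk for the proportion is also found with its exact asymptotic constant.

**1. Introduction.** Many procedures for large-scale multiple testing require the null density and the proportion of nonnull effects. The proportion is seldom known, and Efron (2004) showed that the null density often has to be estimated too. A standard model takes the test statistics $X_1,\dots,X_n$ to be independent with density

$$f(x)=(1-\varepsilon)\phi_{\sigma_0^2}(x-u_0)+\varepsilon\int\phi_{\sigma_0^2+v}(x-u_0-u)\,dG(u,v).\tag{1.1}$$

Here $\phi_v$ is the $N(0,v)$ density and $G$ is a distribution on $\mathbb R\times[0,\infty)$. A nonnull effect shifts the mean by $u$ and adds $v$ to the variance.

Jin and Cai (2007) estimated $\sigma_0^2$, $u_0$ and $\varepsilon$ from the empirical characteristic function, and Cai and Jin (2010) developed the minimax theory. Suppose that $\varepsilon\le\eta_n=\varepsilon_0n^{-\beta}$ with $\beta<1/2$, and that the conditional characteristic function of $u$ given $v$ decays like $|t|^{-\alpha}$. Under regularity conditions, their rates for the three mean squared errors are

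$$\eta_n^2T^{-2(\alpha+2)},\qquad\eta_n^2T^{-2(\alpha+1)},\qquad\eta_n^2T^{-2\alpha},\tag{1.2}$$

with $T=\sqrt{\log n}$. Their lower bound gives $u$ polynomial tails, whereas $u$ is bounded in their simulations. This raises the question of how much of (1.2) is due to very large effects.

The frequency $\sqrt{\log n}$ also governs Gaussian deconvolution with an unknown noise level or with an atom; see Butucea and Matias (2005) and Gugushvili, van Es and Spreij (2011). Kotekal and Gao (2024) removed the smoothness assumption for the null parameters. For proportions bounded away from $1/2$, their rates are (1.2) with $\alpha=0$ and the same $T$.

Faster rates are known when all components share one variance. Carpentier et al. (2021) treat one-sided shifts, Wu and Yang (2020) analyze compactly supported location mixtures through moments, and Nguyen et al. (2026) obtain near-polynomial rates for an isolated atom of such a mixture. As Wang, Chai and Gao (2026) note, (1.1) can always be rewritten with a common variance. The rewriting destroys any bound on $u$, however. To our knowledge, the rates for bounded means and unequal variances have not been determined.

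We show that if $|u|\le M$, where $M\ge1$ may depend on $n$, then under the conditions of Section 2 the minimax rates are (1.2) with $T$ equal to

$$T_n=\left(\frac{\log^2n}{\min\{M,\sqrt{\log n}\}}\right)^{1/3}.\tag{1.3}$$

Heavy tails are therefore not needed for the Cai–Jin lower bounds, since shifts of order $\sqrt{\log n}$ suffice. For bounded shifts, the relevant frequency is $(\log n)^{2/3}$. This remains so if $v$ is confined to $[0,V]$ for any fixed $V>0$, although a strictly faster rate is possible when $V=0$.

The exponent has a short heuristic explanation. After the null factor is removed, the difference $D$ of two characteristic functions is analytic in the sector $|\arg t|<\pi/4$ and grows at most like $e^{M|\operatorname{Im}t|}$. If the data cannot separate the two models, $D$ is of size $n^{-c}$ on an interval of length of order $\sqrt{\log n}$. Seen from a distant point $t$, this interval has harmonic measure of order $\log n/t^2$. Hence $\log|D(t)|$ is at most about $Mt-c\log^2n/t^2$, which is negative up to frequency of order $T_n$. The main work is to show that probability distributions attain this bound.

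Several ideas are borrowed. The two-point scheme with matched low frequencies is that of Cai and Jin (2010), and the reduction to a modulus of continuity follows Donoho and Liu (1991). Polyanskiy, Suresh and Wu (2017) used complex analysis to evaluate such a modulus in a different problem. Batenkov, Demanet and Mhaskar (2019) used potential theory to extrapolate entire functions observed through a Gaussian window. The contour formula in the Appendix is of the type used by Fokas (2008) for the heat equation.

Section 2 treats the null parameters. Section 3 treats the proportion and gives the exact constant. Section 4 discusses the role of the variances and the limits of the results. Section 5 proves the theorems, and the Appendix proves the lemmas.

**2. Estimating the null parameters: Lower bounds and optimal estimators.** For a finite signed measure $G$ in the variables $(u,v)$, write
$$\hat G(t)=\int e^{itu-vt^2/2}\,dG(u,v).$$
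For a function of one variable, the hat denotes the Fourier transform. Then
$$\hat f(t)=e^{iu_0t-\sigma_0^2t^2/2}[1-\varepsilon+\varepsilon\hat G(t)].$$
We use $f$ also for the parameter $(\varepsilon,u_0,\sigma_0,G)$.

The parameter space $\mathcal F(M)$, $1\le M\le\infty$, is defined by three conditions. First,
$$\sigma_0\ge a,\qquad\int|x|^qf(x)\,dx\le A_1^q,\qquad\varepsilon\le\eta_n=\varepsilon_0n^{-\beta}.\tag{2.1}$$
Second, $u$ has a conditional density $h(u|v)$ with
$$|\hat h(t|v)|\le A|t|^{-\alpha}\qquad\text{for all }t\neq0.\tag{2.2}$$
Third,
$$|u|\le M\qquad G\text{-almost surely}.\tag{2.3}$$
The subspace $\mathcal F_V(M)$ requires in addition that
$$v\le V\quad G\text{-almost surely},\qquad|\hat h'(t|v)|\le A|t|^{-\alpha-1}\quad\text{for all }t\ne0.\tag{2.4}$$

Apart from the bounds on $u$ and $v$, these are the conditions of Cai and Jin (2010), with the decay imposed uniformly in $t$ rather than as an upper limit. Our rate lower bounds hold on $\mathcal F_V(M)$ and our upper bounds on $\mathcal F(M)$. The rates thus apply to every space in between.

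Let $h_0$ be the density proportional to $\exp\{-1/(1-4u^2)\}$ on $(-1/2,1/2)$, and put
$$A_0=\sup_t\max\{|t|^\alpha|\hat h_0(t)|,\ |t|^{\alpha+1}|\hat h_0'(t)|\}.$$
Throughout, with $Z\sim N(0,1)$, we fix
$$\begin{gathered}\alpha>1,\quad\beta\in[0,1/2),\quad\varepsilon_0\in(0,1),\quad q\ge1,\quad a\in(0,1],\\ V>0,\quad A>A_0,\quad A_1^q>E(|Z|+1)^q.\end{gathered}\tag{2.5}$$
Positive constants $c$, $C$ and the meaning of "large $n$" may depend on these values, but not on $M$. The minimax mean squared errors for $\sigma_0^2$, $u_0$ and $\varepsilon$ over a space $\mathcal F$ are denoted by $R_n^\sigma(\mathcal F)$, $R_n^u(\mathcal F)$ and $R_n^\varepsilon(\mathcal F)$.

2.1. *Minimax lower bounds.* We first outline the construction. To hide a change in the null component, we need a signed measure whose transform $\Psi$ is extremely close to $1$ up to frequency $\sqrt{\log n}$ and negligible beyond a multiple of $T_n$. The measure must live on $|u|\le M$. It must also have bounded mass, so that a small multiple can be added to a probability distribution.

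These requirements are met in two steps. We first construct $\Psi$ as a signed *scale* mixture, carried by the line $u=0$, with no control on its mass. We do control $\Psi$ on the lines $\operatorname{Re}t^2=0$. We then let the measure diffuse by the heat equation, trading variance for spread in the mean, and stop the diffusion before $|u|$ reaches $M$. This leaves $\Psi$ unchanged. The control on the two lines forces massive cancellation, and what remains is a measure of bounded mass on $v=0$ plus a very small correction.

THEOREM 2.1. *Assume (2.5). For large $n$ and all $1\le M\le\infty$,*
$$R_n^\sigma(\mathcal F_V(M))\ge c\,\eta_n^2T_n^{-2(\alpha+2)},\qquad R_n^u(\mathcal F_V(M))\ge c\,\eta_n^2T_n^{-2(\alpha+1)}.$$

2.2. *Estimators attaining the bounds.* Let $\varphi_n(t)=n^{-1}\sum_je^{itX_j}$ and
$$\mathcal C_n=\Big\{f\in\mathcal F(M):\ \max_{0\le j\le n^2}|\hat f(j/n)-\varphi_n(j/n)|<4\sqrt{\log n/n}\Big\}.\tag{2.6}$$
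The *midpoint estimator* of a real parameter is the average of its infimum and supremum over $\mathcal C_n$. It is set to $0$ if $\mathcal C_n$ is empty. The strict inequality makes both extremes semicontinuous in the data, so the estimator is measurable.

THEOREM 2.2. *Assume (2.5). For large $n$ and all $1\le M\le\infty$, the midpoint estimators satisfy*
$$\sup_{\mathcal F(M)}E(\hat\sigma_0^2-\sigma_0^2)^2\le C\eta_n^2T_n^{-2(\alpha+2)},\qquad\sup_{\mathcal F(M)}E(\hat u_0-u_0)^2\le C\eta_n^2T_n^{-2(\alpha+1)}.$$

The same frequency appears without smoothness.

COROLLARY 2.1. *Assume (2.5) and $\varepsilon_0<1/2$. Over the space defined by (2.1) and (2.3) alone, the minimax risks for $\sigma_0^2$ and $u_0$ are of order $\eta_n^2T_n^{-4}$ and $\eta_n^2T_n^{-2}$, uniformly in $1\le M\le\infty$.*

For $M=\infty$ these are the rates of Kotekal and Gao (2024). For fixed $M$ they become $\eta_n^2(\log n)^{-8/3}$ and $\eta_n^2(\log n)^{-4/3}$.

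**3. Estimating the proportion.** We begin with a known null, where the analysis is precise enough to give a constant.

3.1. *Known null parameters.* Let $\mathcal F^0(M)$ and $\mathcal F_V^0(M)$ be the subspaces with $u_0=0$ and $\sigma_0=1$. Let $\hat\varepsilon$ be the midpoint estimator with $\mathcal F^0(M)$ in place of $\mathcal F(M)$ in (2.6). Put
$$\kappa_*=\frac1{\sqrt{2\pi}\,\Gamma(3/4)^2}\approx0.2657.$$

THEOREM 3.1. *Assume (2.5).*

(a) *For large $n$ and all $1\le M\le\infty$,*
$$c\,\eta_n^2T_n^{-2\alpha}\le R_n^\varepsilon(\mathcal F_V^0(M))\le\sup_{\mathcal F^0(M)}E(\hat\varepsilon-\varepsilon)^2\le C\eta_n^2T_n^{-2\alpha}.$$

(b) *If $\beta=0$ and $1\le M=o(\sqrt{\log n})$, then*
$$R_n^\varepsilon(\mathcal F^0(M))=(1+o(1))\,\varepsilon_0^2A^2\left(\frac{M}{\kappa_*\log^2n}\right)^{2\alpha/3},$$
*and $\hat\varepsilon$ attains this value asymptotically.*

The Cai–Jin estimator $1-e^{t^2/2}\operatorname{Re}\varphi_n(t)$, with $t\asymp\sqrt{\log n}$, does not benefit from the bound on the means. Its bias is $-\varepsilon\operatorname{Re}\hat G(t)$. Take $\varepsilon=\eta_n$, $v=0$ and $h(u)=(1-ct^{-\alpha})h_0(u)+ct^{1-\alpha}h_0(tu)$ with $c$ small. This model lies in $\mathcal F_V^0(1)$, and the squared bias is of order $\eta_n^2(\log n)^{-\alpha}$. The optimal risk is of order $\eta_n^2(\log n)^{-4\alpha/3}$.

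3.2. *Unknown null parameters.* Not knowing the null leaves the rate unchanged. Let $\hat\varepsilon^*$ be the midpoint estimator based on (2.6).

THEOREM 3.2. *Assume (2.5). For large $n$ and all $1\le M\le\infty$,*
$$c\,\eta_n^2T_n^{-2\alpha}\le R_n^\varepsilon(\mathcal F_V(M))\le\sup_{\mathcal F(M)}E(\hat\varepsilon^*-\varepsilon)^2\le C\eta_n^2T_n^{-2\alpha}.$$

**4. Discussion.** Unequal variances are essential to the exponent $2/3$. Suppose that the null is known, $M$ is fixed and $v=0$, and fix $0<\gamma<1/2-\beta$. For two such models in $\mathcal C_n$, the function $D=e^{t^2/2}(\hat f_1-\hat f_2)$ satisfies $|D|\le2\eta_nn^{-\gamma}$ on $[0,1]$, by (5.9) below. Also $|D^{(k)}|\le2\eta_nM^k$ on $\mathbb R$ for $k\ge1$. Lagrange interpolation at $k$ equally spaced points of $[0,1]$ gives
$$|D(t)|\le2\eta_n\{n^{-\gamma}(2et)^k+(Mt)^k/k!\},\qquad t\ge1.$$
Take $k=\lfloor\gamma\log n/(2\log\log n)\rfloor$ and $t=k/(6M)$. Since $|\varepsilon_1-\varepsilon_2|\le|D(t)|+2A\eta_nt^{-\alpha}$, the minimax risk for the proportion is $O(\eta_n^2(\log\log n/\log n)^{2\alpha})$. By Theorem 3.1, any fixed amount of variance heterogeneity lowers the exponent of $\log n$ to $4\alpha/3$.

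The results are asymptotic. The frequency $(\kappa_*\log^2n/M)^{1/3}$ exceeds $\sqrt{\log n}$ only if $M<\kappa_*\sqrt{\log n}$, which suggests that a bound on the means buys little at usual sample sizes. The midpoint estimators use the constants defining the parameter space, and we make no claim about their computation. We have not found exact constants for $\beta>0$, for an unknown null or for bounded $v$.

**5. Proof of the main results.** Write $L=\log n$ and $\eta=\eta_n$. For a constant $\kappa>0$ we shall work in the range
$$1\le M\le c_0\sqrt L,\qquad T=(\kappa L^2/M)^{1/3}.\tag{5.1}$$
The ratios $L/T^2$, $MT/L$ and $M/T$ can be made as small as we wish by reducing $c_0$. In particular we may assume $M\le\sqrt L\le T$. All $o(1)$ terms are uniform in this range. A bound containing $C_j$ is asserted for each fixed integer $j\ge0$ and large $n$.

5.1. *Proof of Theorem 2.1.* The two steps of the construction are the following lemmas, proved in the Appendix.

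LEMMA 5.1. *Fix $\gamma>0$, and suppose that either*

(i) *$V>0$ is arbitrary and $\kappa$ is sufficiently large, or*

(ii) *$\kappa>4\gamma^2\kappa_*$ is arbitrary and $V$ is sufficiently large.*

*There are $c_0,c>0$ and $\theta\in(0,1)$ with the following property. Under (5.1) and for large $n$, there is a finite signed measure $\nu$ on $[2/T^2,V]$ such that $\Psi(t)=\int e^{-vt^2/2}d\nu(v)$ satisfies $\Psi(0)=1$ and*
$$0\le\Psi(t)\le1,\qquad1-\Psi(t)\le n^{-\gamma}e^{t^2/2}\qquad(t\in\mathbb R),\tag{5.2}$$
$$|\Psi^{(j)}(t)|\le C_jT^{-j}e^{-t^2/T^2}\quad(t\in\mathbb R),\qquad\Psi(t)\le e^{-cT-t^2/T^2}\quad(t\ge T),\tag{5.3}$$
$$|1-\Psi(t)|\le e^{-cT}|t|^2e^{\theta M|\operatorname{Im}t|}\qquad(\operatorname{Re}t^2=0).\tag{5.4}$$

LEMMA 5.2. *Let $\Psi$ be as in Lemma 5.1 and fix $\theta_1\in(\theta,1)$. Let $E$ be one of*
$$E_0=1,\qquad E_1(t)=\frac{e^{-i\Delta t}-1}{\Delta T},\qquad E_2(t)=\frac{e^{\Delta t^2/2}-1}{\Delta T^2},$$
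*where $0<\Delta\le T^{-p}$ in $E_p$. Then $E\Psi=\hat\Lambda$ on $\mathbb R$ for a signed measure*
$$d\Lambda=r_0(u)\,du\,\delta_0(dv)+r(u,v)\,du\,dv$$
*on $[-\theta_1M,\theta_1M]\times[0,V]$, where*
$$|r_0(u)|\le C_jT(1+T|u|)^{-j},\qquad|\partial_u^jr(u,v)|\le C_je^{-cT},\tag{5.5}$$
$$|\hat r_0(t)|+T|\hat r_0'(t)|\le\frac{C_j}{(1+|t|/T)^{j}},\qquad|\hat r_0(t)-E(t)\Psi(t)|\le\frac{C_jMe^{-cT}}{(1+|t|)^{j}}.\tag{5.6}$$

We first turn $\Lambda$ into a perturbation of a probability distribution. Let $h_M(u)=s^{-1}h_0(u/s)$ with $s=(1+\theta_1)M$. This density vanishes for $|u|\ge(1+\theta_1)M/2$ and is at least $c/M$ for $|u|\le\theta_1M$. With $w=L^{-2q}$ and $V_1\in\{0,L^2\}$, define
$$G_0=(1-3w)\,h_0\otimes\delta_0+w\,h_M\otimes\big(\delta_0+\mathrm{Unif}(0,V)+\delta_{V_1}\big).$$
For a fixed real $\vartheta$, define
$$G_\vartheta=\frac{G_0+\vartheta T^{-\alpha}\Lambda}{1+\vartheta T^{-\alpha}E(0)}.$$

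We claim that $T^{-\alpha}|\Lambda|\le o(1)\,G_0$. On $|u|\le1/4$, $T^{-\alpha}|r_0|\le CT^{1-\alpha}=o(1)$, while $h_0$ is bounded below. By (5.5), $r_0$ on $|u|>1/4$ and $r$ everywhere are $o(w/M)$. This proves the claim. Since $\Lambda$ has total mass $E(0)$, $G_\vartheta$ is a probability distribution.

Consider its conditional characteristic functions. For $v>0$, (5.5) shows that $\hat h(t|v)$ equals $(1+o(1))\hat h_M(t)$ plus a remainder which, with its derivative, is $o(1)(1+|t|)^{-\alpha-1}$. For $v=0$,
$$\hat h(t|0)=(1+o(1))\hat h_*(t)+(1+o(1))\vartheta T^{-\alpha}\hat r_0(t),\tag{5.7}$$
where $h_*$ is a convex combination of $h_0$ and $h_M$. The factors $1+o(1)$ do not depend on $t$. Because $s\ge1$, both $h_0$ and $h_M$ satisfy the decay conditions in (2.2) and (2.4) with constant $A_0$. By (5.6), $G_\vartheta$ satisfies them with constant $A$ if $|\vartheta|$ is small enough.

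Now take $\gamma=2$, case (i) of Lemma 5.1, $V_1=0$ and a small $\vartheta>0$. Replacing $M$ by $\min\{M,c_0\sqrt L\}$ only shrinks the space. So we may assume (5.1), with $T\asymp T_n$. As $V$ is arbitrary, it suffices to construct models in $\mathcal F_{2V}(M)$.

Take $p=1$ for the mean and $p=2$ for the variance. Use $E=E_p$ with
$$\Delta=\vartheta\eta T^{-\alpha-p}/(1-\eta),$$
and put $S(t)=e^{i\Delta t}$ or $S(t)=e^{-\Delta t^2/2}$, respectively. Define
$$\hat f_1=e^{-t^2/2}[1-\eta+\eta S\hat G_0],\qquad\hat f_2=e^{-t^2/2}S\,[1-\eta+\eta\hat G_\vartheta].$$
The null of $f_1$ is $N(0,1)$, and its mixing distribution is $G_0$ translated by $(\Delta,0)$ or $(0,\Delta)$. The translation preserves (2.3) and changes the decay constants by $O(\Delta)$. The null of $f_2$ is $N(\Delta,1)$ or $N(0,1+\Delta)$.

In both models, the components of weight $w$ contribute $O(wL^q)=o(1)$ to the $q$th moment. The others contribute at most $E(|Z|+1)^q+o(1)$. Hence $f_1,f_2\in\mathcal F_{2V}(M)$.

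Since $\eta\vartheta T^{-\alpha}E_p=(1-\eta)(1/S-1)$,
$$\hat f_1-\hat f_2=(1-\eta)e^{-t^2/2}(1-S)(1-\Psi).$$
By (5.2) and Fourier inversion,
$$|\hat f_1-\hat f_2|\le2\min\{n^{-\gamma},e^{-t^2/2}\},\qquad\|f_1-f_2\|_\infty\le C\sqrt L\,n^{-\gamma}.\tag{5.8}$$
Both densities give mass at most $e^{-cL^2}$ to $|x|>L$. Thus $\|f_1-f_2\|_1=o(1/n)$, and the total variation distance $d_n$ between the two laws of the sample tends to zero. The two-point inequality bounds the minimax risk below by $(1-d_n)\Delta^2/4$. This proves the theorem. $\square$

5.2. *Proof of Theorem 2.2.* Let $\mathcal S$ be the closed sector $|\arg t|\le\pi/4$. The next lemma, proved in the Appendix, has the same threshold $4\gamma^2\kappa_*$ as Lemma 5.1(ii).

LEMMA 5.3. *Fix $\gamma>0$ and $0<\kappa<4\gamma^2\kappa_*$. There are $c_0,c>0$ such that the following holds under (5.1). Let $D$ be continuous on $\mathcal S$ and analytic in its interior, with*
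$$|D(t)|\le e^{M|\operatorname{Im}t|}\quad(t\in\mathcal S),\qquad|D(t)|\le n^{-\gamma}e^{t^2/2}\quad(t\ge0).$$
*Then $|D(t)|\le e^{-cT}$ for $T/2\le t\le T$.*

By (2.1), $|u_0|$ and $\sigma_0$ are at most some constant $C_0\ge1$. By Hoeffding's inequality and a union bound, the true parameter lies outside $\mathcal C_n$ with probability at most $8n^{-2}$. This event contributes $O(n^{-2})$ to each risk. It therefore suffices to compare two members $f_1,f_2$ of $\mathcal C_n$.

Denote their parameters by $(\varepsilon_j,u_j,\sigma_j,G_j)$, with $\sigma_1\le\sigma_2$. We have $|\hat f_j'|\le A_1$ and $|\hat f_j(t)|\le e^{-a^2t^2/2}$. Hence, for any fixed $0<\gamma<1/2-\beta$ and large $n$,
$$\sup_{t\in\mathbb R}|\hat f_1-\hat f_2|\le9\sqrt{L/n}\le\eta n^{-\gamma}.\tag{5.9}$$
Put $\Delta_u=u_2-u_1$, $\Delta_\sigma=\sigma_2^2-\sigma_1^2$ and
$$K_j=1-\varepsilon_j+\varepsilon_j\hat G_j,\qquad S(t)=e^{i\Delta_ut-\Delta_\sigma t^2/2},\qquad D=K_1-SK_2.$$
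Then (5.9) gives
$$|D(t)|\le\eta n^{-\gamma}e^{C_0^2t^2/2},\qquad t\in\mathbb R.\tag{5.10}$$

We claim that for sufficiently large $\tau$,
$$\sup_{[\tau/2,\tau]}|D|\le\eta\tau^{-\alpha}\quad\Longrightarrow\quad|\varepsilon_1-\varepsilon_2|+\tau|\Delta_u|+\tau^2\Delta_\sigma\le C\eta\tau^{-\alpha}.\tag{5.11}$$
To see this, let
$$\zeta(t)=\log\frac{1-\varepsilon_2}{1-\varepsilon_1}+i\Delta_ut-\frac{\Delta_\sigma t^2}2.$$
By (2.2), $|\hat G_j(t)|\le A|t|^{-\alpha}$, so $|e^\zeta-1|\le C\eta\tau^{-\alpha}\le1/2$ on $[\tau/2,\tau]$. By continuity, $\zeta$ stays within $C\eta\tau^{-\alpha}$ of a single multiple of $2\pi i$ there. The real and imaginary parts of $\zeta(\tau)-\zeta(\tau/2)$ now bound $\Delta_\sigma$ and $\Delta_u$. Then $\operatorname{Re}\zeta(\tau)$ bounds $|\varepsilon_1-\varepsilon_2|$.

By (5.10), (5.11) applies with $\tau=\sqrt{\gamma L}/C_0$. This proves the theorem when $M\ge c\sqrt L$, for any fixed $c>0$. It also shows that $|\Delta_u|,\Delta_\sigma\le\eta$ for every $M$.

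For smaller $M$, note that $D$ extends analytically to $\mathcal S$, where
$$|\hat G_j|\le e^{M|\operatorname{Im}t|},\qquad|S|\le e^{|\operatorname{Im}t|},\qquad|1-S|\le\eta(|t|+|t|^2)e^{|\operatorname{Im}t|}.$$
So for a constant $C_1\ge1$, the function $D_1=D/\{C_1\eta(1+t)^2\}$ is bounded by $e^{2M|\operatorname{Im}t|}$ on $\mathcal S$. For $t\ge0$,
$$|D_1(t)|\le\min\{1,n^{-\gamma}e^{C_0^2t^2/2}\}\le n^{-\gamma/C_0^2}e^{t^2/2}.$$
Apply Lemma 5.3 with $2M$ and $\gamma/C_0^2$. It gives $|D|\le C\eta T^2e^{-cT}$ on $[T/2,T]$ for some $T\asymp T_n$. Hence (5.11) applies with $\tau=T$, and in all cases
$$|\varepsilon_1-\varepsilon_2|+T_n|\Delta_u|+T_n^2\Delta_\sigma\le C\eta T_n^{-\alpha}.\tag{5.12}$$
The theorem follows. $\square$

5.3. *Proof of Corollary 2.1.* For the upper bound, only (5.11) has to be replaced. On the real line $|K_j-1|\le2\eta\le2\varepsilon_0<1$, so $\log K_j=O(\eta)$. Suppose that $|D|\le\eta/\tau$ on $[\tau/2,\tau]$. The identity $S=(K_1/K_2)(1-D/K_1)$ shows that $i\Delta_ut-\Delta_\sigma t^2/2$ stays within $C\eta$ of a single multiple of $2\pi i$ there. Thus $\tau|\Delta_u|+\tau^2\Delta_\sigma\le C\eta$, and the rest of Section 5.2 applies.

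For the lower bound, (5.5) shows that the total variation $\|\Lambda\|$ is bounded. It also shows that $\int(1+|u|)^q\,d|\Lambda|$ over $\{|u|>1/2\}\cup\{v>0\}$ tends to zero. For small $\vartheta>0$, take
$$G_0=(1-\vartheta\|\Lambda\|)\,h_0\otimes\delta_0+\vartheta|\Lambda|,\qquad G_\vartheta=G_0+\vartheta\Lambda.$$
These are probability distributions. The pair $f_1,f_2$ of Section 5.1, with $\alpha=0$, then satisfies (2.1), (2.3) and (5.8), and gives the result. $\square$

5.4. *Proof of Theorems 3.1 and 3.2.* The upper bounds in Theorems 3.1(a) and 3.2 follow from (5.12).

For the lower bounds, use the construction of Section 5.1 with $E=E_0$. Let $\bar\varepsilon=\eta/(1+\vartheta T^{-\alpha})$. Let $f_\pm$ have null $N(0,1)$, proportion $\bar\varepsilon(1\pm\vartheta T^{-\alpha})$ and mixing distribution $G_{\pm\vartheta}$. Then
$$\hat f_\pm=e^{-t^2/2}\big[1-\bar\varepsilon+\bar\varepsilon\hat G_0\mp\bar\varepsilon\vartheta T^{-\alpha}(1-\Psi)\big],$$
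so (5.8) holds for this pair. Whenever $d_n\to0$, the minimax risk over a space containing $f_\pm$ is at least
$$(1-o(1))\,\eta^2\vartheta^2T^{-2\alpha}.\tag{5.13}$$
With the choices of Section 5.1, $f_\pm\in\mathcal F_V^0(M)$ and $d_n\to0$. This proves Theorems 3.1(a) and 3.2.

Consider the lower bound in Theorem 3.1(b). Fix any $\kappa>\kappa_*$ and $0<\vartheta<A$. Choose $\gamma>1/2$ with $4\gamma^2\kappa_*<\kappa$, use Lemma 5.1(ii), and take $V_1=L^2$. The moment condition, and (2.2) for $v>0$, hold as before. For $v=0$, (5.2), (5.3) and (5.6) give
$$|t/T|^\alpha|\hat r_0(t)|\le\min\{1,|t/T|^\alpha\}+o(1).$$
Also $|t|^\alpha|\hat h_*(t)|\le\min\{A_0,C/|t|\}$. Treating $|t|\le\sqrt T$ and $|t|>\sqrt T$ separately in (5.7), we get
$$|t|^\alpha|\hat h(t|0)|\le\max\{A_0,\vartheta\}+o(1)<A.$$
Thus $f_\pm\in\mathcal F^0(M)$.

The component at $v=L^2$ ensures that $f_\pm\ge cw/L$ on $[-L,L]$, and it cancels in $f_+-f_-$. Therefore
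$$\int(\sqrt{f_+}-\sqrt{f_-})^2\le\int_{|x|\le L}\frac{(f_+-f_-)^2}{f_+}+\int_{|x|>L}|f_+-f_-|\le CL^{2q+3}n^{-2\gamma}+e^{-cL^2}.$$
This is $o(1/n)$, so $d_n\to0$ and (5.13) holds. Let $\kappa\downarrow\kappa_*$ and $\vartheta\uparrow A$.

For the upper bound in (b), fix $\kappa<\kappa_*$ and choose $\gamma<1/2$ with $\kappa<4\gamma^2\kappa_*$. For two members of $\mathcal C_n$, put
$$D=e^{t^2/2}(\hat f_1-\hat f_2)=\varepsilon_2-\varepsilon_1+\varepsilon_1\hat G_1-\varepsilon_2\hat G_2.$$
By (5.9), Lemma 5.3 applies to $D/3$. Evaluating at $T$ gives
$$|\varepsilon_1-\varepsilon_2|\le2\varepsilon_0AT^{-\alpha}+3e^{-cT}.$$
When the true parameter is in $\mathcal C_n$, the midpoint errs by at most half of this. Let $\kappa\uparrow\kappa_*$. $\square$

## APPENDIX

Let $\mathbb H$ be the closed right half-plane. We use the Riesz decomposition and the Phragmén–Lindelöf principle [Ransford (1995)]. We also use the following consequence of the principle of descent [Saff and Totik (1997), Theorem I.6.8].

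*Discretization.* Let $\mu$ be a finite positive measure on a compact interval $I$. Let $\mu_k$ put mass $1/k$ at each of finitely many points $x_j\in I$, with repetitions allowed, so that $\mu_k\to\mu$ weakly. Suppose that $\int\log|z-x|\,d\mu(x)\le F(z)$ on a compact set, with $F$ continuous. Then $\int\log|z-x|\,d\mu_k(x)\le F(z)+o(1)$ uniformly on that set. Off $I$, the potentials converge locally uniformly.

**A.1. Two potentials.** The first potential describes frequencies of order $\sqrt L$. On $(0,1)$ let $d\mu(x)=\sqrt{1-x^2}\,dx/(\pi x)$, so that $\int2x\,d\mu=1/2$. Define
$$U(y)=\int\log\left|\frac{y-x}{y+x}\right|d\mu(x).$$
This function is continuous on $\mathbb H\setminus\{0\}$, harmonic off $[0,1]$ and zero on the imaginary axis. It is the real part of an analytic function with derivative
$$\frac2\pi\int_0^1\frac{\sqrt{1-x^2}}{y^2-x^2}\,dx=1-\frac{\sqrt{y^2-1}}y.$$
Hence $U(y)=y-\sqrt{y^2-1}-\arcsin(1/y)$ for $y\ge1$, and $U'=1$ on $(0,1)$. It follows that
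$$U(y)\le y-\pi/2\quad(y>0),\qquad\text{with equality on }(0,1],\tag{A.1}$$
$$-\frac1{2y}-\frac C{y^3}\le U(y)\le-\frac1{2y}\qquad(y\ge1).\tag{A.2}$$
Moreover, $U(y)\ge U(|y|)\ge-\pi/2$ on $\mathbb H\setminus\{0\}$.

The second potential describes frequencies of order $T$. The function $\omega(y)=\sqrt{1-y^2}/y$ maps $\{\operatorname{Re}y>0\}\setminus[1,\infty)$ conformally onto the open right half-plane. The two sides of the slit $[1,\infty)$ go to $i(-1,1)$. A boundary point $y=ix$ goes to $is$ with $s^2-1=x^{-2}$. Let
$$g(s)=2^{-1/2}(s^2-1)^{-1/4}1_{\{|s|>1\}},\qquad\Pi[g](\omega)=\frac{\operatorname{Re}\omega}\pi\int\frac{g(s)\,ds}{|\omega-is|^2}.$$
For $\xi>0$, define
$$J_{g,\xi}(y)=\Pi[g](\omega(y))+\xi\operatorname{Re}\{1/y-\omega(y)\}.$$

Since $1/y-\omega=1/(1/y+\omega)$, the second term is nonnegative. It extends continuously to $\mathbb H\cup\{\infty\}$ and vanishes on the imaginary axis. So $J_{g,\xi}$ is nonnegative, continuous on $\mathbb H$ and harmonic off the slit, with
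$$J_{g,\xi}(ix)=\sqrt{|x|/2}\quad(x\in\mathbb R),\qquad J_{g,\xi}(y)=\xi/y\quad(y\ge1).\tag{A.3}$$
The substitution $x=s^{-2}$ gives
$$\xi_*:=\frac1\pi\int\frac{g(s)}{s^2}\,ds=\frac1{\sqrt2\,\pi}\int_0^1x^{-1/4}(1-x)^{-1/4}dx=\frac1{\pi^2\kappa_*}.$$
For $\omega>0$ we have $\Pi[g](\omega)\le\xi_*\omega$. Therefore
$$J_{g,\xi}(y)\le\xi/y-(\xi-\xi_*)\,\omega(y),\qquad0<y<1.\tag{A.4}$$

**A.2. Proof of Lemma 5.1.** Let $\mathcal L_R$ be the set of Laplace transforms of finite real signed measures on $[0,R]$. We need one function for each potential.

Call $P\in\mathcal L_R$ *admissible*, with constants $\ell,\lambda>0$, if
$$|P|\le1\ \text{ on }\mathbb H,\qquad|P(y)|\le e^{y-\ell}\ \ (y\ge0),\qquad\lim_{y\to+\infty}y\{1-P(y)\}=\lambda.$$

LEMMA A.1. *For every $K>2/\pi^2$ there is an admissible function with $\lambda/\ell^2<K$. There are also admissible functions with $R$ arbitrarily small.*

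LEMMA A.2. *For $0<\xi<\xi_*$ there are $k\ge1$, $R'<\infty$, $y_0\in(0,1)$ and $Q\in\mathcal L_{R'}$ such that $Q(0)=0$ and*
$$|Q(ix)|\le e^{k\sqrt{|x|/2}-1}\ \ (x\in\mathbb R),\qquad|Q(y)|\le e^{k\xi/y-1}\ \ (y\ge1),\qquad|Q(y_0)|\ge e^{k\xi/y_0+1}.$$

These are proved in Sections A.2.1 and A.2.2. In either case of Lemma 5.1, Lemma A.1 provides an admissible $P$ with $2R\le V$ and $\kappa>2\lambda\gamma^2/(\ell^2\xi_*)$. Choose $\kappa_1<\kappa$, $\gamma_1>\gamma$ and $\theta<1$ so that
$$\xi:=\frac{2\lambda\gamma_1^2}{\theta\ell^2\kappa_1}<\xi_*,$$
and take $Q$ from Lemma A.2. Put
$$T_1=(\kappa_1L^2/M)^{1/3},\qquad N=2\Big\lceil\frac{\gamma_1L}{2\ell}\Big\rceil,\qquad m=2\Big\lfloor\frac{\theta MT_1}{2k}\Big\rfloor,$$
and define
$$B_0(y)=Q(y)^m\,P\Big(\frac{T_1^2y}{2N}\Big)^Ne^{-y}.$$
Since $m$ and $N$ are even, $B_0\ge0$ on $[0,\infty)$. Note also that $m\ge cT$.

We have $2\lambda N^2/(mT_1^2)\to k\xi$, and $T_1^2/N$ is large when $c_0$ is small. Hence, for small $c_0$ and large $n$,
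$$\Big|\frac Nm\log P\Big(\frac{T_1^2y}{2N}\Big)+\frac{k\xi}y\Big|\le\frac14,\qquad y\ge y_0/2.$$
By Lemma A.2, $B_0(y)\le e^{-m/2-y}$ for $y\ge1$, and $B_0\ge e^{m/4-1}$ on a fixed neighborhood of $y_0$. In particular $\int_0^\infty B_0\ge1$. Define
$$B=\frac{B_0}{\int_0^\infty B_0},\qquad\Psi_0(t)=1-\int_0^{t^2/T_1^2}B(y)\,dy.$$
On $[0,\infty)$, $\Psi_0$ decreases from $1$ to $0$.

The function $B$ is the Laplace transform of a signed measure on $[1,1+mR'+RT_1^2/2]$. Integrating $B$ from $y$ to $\infty$ divides this measure by its variable. Since $m/T_1^2\le CM/T$ is small, $\Psi_0$ is a signed mixture of the functions $e^{-vt^2/2}$ with $v\in[2/T_1^2,V]$.

We record four bounds:

1. For $t\ge T_1$, $\Psi_0(t)\le e^{-m/2-t^2/T_1^2}$.
2. For real $t$, $1-\Psi_0(t)\le C^me^{-N\ell}e^{t^2/2}\le n^{-\gamma}e^{t^2/2}$. This holds because $Q$ is bounded and $m/L$ is small.
3. For real $t$, $1-\Psi_0(t)\le\min\{1,(C|t|/T)^{2m}\}$, because $|Q(y)|\le Cy$.
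4. For $\operatorname{Re}t^2=0$, $|1-\Psi_0(t)|\le e^{-m}|t|^2e^{\theta M|\operatorname{Im}t|}$. Here we integrate along the imaginary axis and use $|P|\le1$, Lemma A.2 and $|t|/\sqrt2=|\operatorname{Im}t|$.

Finally, we smooth by dilation. Let $\rho$ be a smooth density supported in $[1,s_1]$, where $s_1=T/T_1>1$ is a constant. Set
$$\Psi(t)=\int\Psi_0(t/s)\rho(s)\,ds.$$
Its mixing measure lives on $[2/T^2,V]$. Bounds 1, 2 and 4 give all the assertions except the derivative bounds for $j\ge1$.

For these, integration by parts in $s$ gives $t^j\Psi^{(j)}(t)=\int\Psi_0(t/s)\rho_j(s)\,ds$, where $\rho_j$ is a fixed smooth function on $[1,s_1]$ with integral zero. Thus
$$|t^j\Psi^{(j)}(t)|\le C_j\min\{\Psi_0(t/s_1),\,1-\Psi_0(t)\}.$$
Use bound 1 for $|t|\ge T$. For $|t|\le T$, bound 3 gives $1-\Psi_0(t)\le(C|t|/T)^j$ once $2m\ge j$. This proves (5.3). $\square$

A.2.1. *Proof of Lemma A.1.* Fix a small $\delta>0$ and let $y_1=\delta e^{-\pi/2}$. Restrict $\mu$ to $[x_1,1]$, with $x_1>0$ so small that $U$ changes by at most $\delta$ on $[y_1,\pi/2]$. By (A.1) and discretization, there are $k$ and points $x_j\in[x_1,1]$ with
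$$\frac1k\sum_j\log\Big|\frac{y-x_j}{y+x_j}\Big|\le y-\frac\pi2+2\delta\quad\text{on }[y_1,\pi/2],\qquad\frac2k\sum_jx_j\le\frac12+\delta.$$
Put
$$P_0(y)=\Big(\frac y{y+k\delta}\Big)^k\prod_j\frac{y-kx_j}{y+kx_j}.$$
Then $k^{-1}\log|P_0(ky)|\le y-\pi/2+2\delta$ for all $y\ge0$. For $y\le y_1$ this follows from the first factor, and for $y\ge\pi/2$ from $|P_0|\le1$. So $P_0$ has the required properties, apart from compact support, with
$$\ell=k(\pi/2-2\delta),\qquad0<\lambda\le k^2(1/2+2\delta).$$
Moreover, $|P_0(ix)|\le1-c/(1+x^2)$.

The function $P_0-1$ is the Laplace transform of a smooth function that decays exponentially, with all its derivatives. Cut this function off smoothly between $R/2$ and $R$, and call the resulting transform $P-1$. Two integrations by parts give $|P-P_0|\le o(1)/(1+|y|^2)$ on $\mathbb H$ as $R\to\infty$. For large $R$, therefore, $|P|\le1$ on the imaginary axis, and hence on $\mathbb H$. The value of $\lambda$ is unchanged, and $\ell$ changes arbitrarily little. Taking $\delta$ small proves the first claim.

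For the second claim, replace $P(y)$ by $P(sy)$ with $0<s<1$. The constants become $\ell$, $\lambda/s$ and $sR$. $\square$

A.2.2. *Proof of Lemma A.2.* Choose an even continuous $g_1$, compactly supported in $\{|s|>1\}$, with $0\le g_1\le g$ and $\pi^{-1}\int g_1(s)s^{-2}ds>\xi$. The function $J=J_{g_1,\xi}$ is continuous on $\mathbb H\cup\{\infty\}$. It satisfies $J(ix)\le\sqrt{|x|/2}$, and $J(y)=\xi/y$ on the slit.

For $|x|\le1$, symmetry and convexity give
$$\frac1\pi\int\frac{g_1(s)}{(s-x)^2}\,ds\ge\frac1\pi\int\frac{g_1(s)}{s^2}\,ds>\xi.$$
So $\Pi[g_1](\omega)>\xi\operatorname{Re}\omega$ when $\operatorname{Re}\omega>0$ and $\omega$ is near $i[-1,1]$. Thus $J-\xi\operatorname{Re}(1/y)$ vanishes on the slit and is positive at nearby points off it. This has two consequences. First, $J$ has the local submean property on the slit, and so is subharmonic in the open half-plane. Second, $J(y_0)=\xi/y_0+5\delta$ for some $y_0\in(0,1)$ and $\delta>0$.

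Transfer $J$ to the unit disc by $z=(1-y)/(1+y)$, and call it $\tilde J$. The slit goes to $(-1,0]$, and $y_0$ goes to a point $z_0>0$. For $s<1$ close to $1$, $\tilde J(sz)$ is within $\delta/2$ of $\tilde J(z)$ on the closed disc. On a neighborhood of the closed disc, the Riesz decomposition gives
$$\tilde J(sz)=\operatorname{Re}F(z)+\int\log|z-x|\,d\tilde\mu(x).$$
Here $\tilde\mu$ is a finite positive measure on a compact interval of $(-\infty,0]$. The function $F$ is analytic, and by symmetry it may be taken real on the real axis.

Discretize $\tilde\mu$ and put $Q_k=e^{kF}\prod_j(z-x_j)$. For large $k$, $k^{-1}\log|Q_k|$ is at most $\tilde J+\delta$ on the closed disc and at least $\tilde J-\delta$ at $z_0$. Hence, for large $k$,
$$\tfrac12(1-e^{-y})\,e^{-2k\delta}Q_k$$
vanishes at $y=0$ and satisfies the three inequalities with a factor $2$ to spare.

It remains to approximate $Q_k$ uniformly on $\mathbb H$ by members of $\bigcup_R\mathcal L_R$. First approximate it by a real Taylor polynomial in $z$. Since $z=-1+2/(1+y)$, this polynomial is the Laplace transform of a finite real signed measure. Then truncate that measure. $\square$

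**A.3. Proof of Lemma 5.2.** The function $E$ is the transform of a signed measure with at most two atoms, located in $\{|u|\le1/T,\ -T^{-2}\le v\le0\}$. Convolving it with $\delta_0\otimes\nu$ gives a signed measure $\nu_E$ on $\{|u|\le1/T,\ T^{-2}\le v\le V\}$ with $\hat\nu_E=E\Psi$. Set $\phi_v=0$ for $v\le0$, and define
$$W(u,v)=\int\phi_{v'-v}(u-u')\,d\nu_E(u',v').$$

Fix $\theta_2\in(\theta,\theta_1)$. Let $\chi(u)=\chi_0(u/M)$, where $\chi_0$ is smooth, equals $1$ on $[-\theta_2,\theta_2]$ and vanishes off $[-\theta_1,\theta_1]$. Put
$$r_0=\chi\,W(\cdot,0),\qquad r=\chi'\,\partial_uW+\tfrac12\chi''\,W.$$

We first check that $\hat\Lambda=E\Psi$. For $(u',v')$ in the support of $\nu_E$ and $0\le v<v'$, let
$$I(v)=\int e^{itu-vt^2/2}\chi(u)\phi_{v'-v}(u-u')\,du.$$
As $v\uparrow v'$, $I(v)\to e^{itu'-v't^2/2}$. The heat equation and integration by parts give
$$I'(v)=\int e^{itu-vt^2/2}\big\{\chi'(u)\partial_u+\tfrac12\chi''(u)\big\}\phi_{v'-v}(u-u')\,du.$$
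Integrating over $v\in(0,v')$, and then against $\nu_E$, yields the identity.

Next we bound $r$. Let $\Gamma=\{\tau-i|\tau|:\tau\in\mathbb R\}$, oriented from left to right. For $x>0$ and every real $s$,
$$\frac1{2\pi}\int_\Gamma e^{-itx-st^2/2}\,dt=\phi_s(x).\tag{A.5}$$
For $s>0$, this follows by deforming the real line to $\Gamma$. For $s\le0$, it follows by closing $\Gamma$ downward. Consequently, for $u\ge\theta_2M$ and $v\ge0$,
$$W(u,v)=\frac1{2\pi}\int_\Gamma e^{-itu+vt^2/2}E(t)\{\Psi(t)-1\}\,dt.$$
The subtracted term integrates to zero by (A.5), since the atoms representing $E$ have nonpositive second coordinate.

On $\Gamma$ we have $|e^{vt^2/2}|=1$ and $|E(t)|\le(1+|t|)^2e^{|\operatorname{Im}t|/T}$. So (5.4) gives
$$|\partial_u^jW(u,v)|\le C_je^{-cT}\int_0^\infty(1+\tau)^{j+4}e^{-\{(\theta_2-\theta)M-1/T\}\tau}\,d\tau\le C_je^{-cT}.$$
The conjugate contour handles $u\le-\theta_2M$. This proves the bound on $r$ in (5.5).

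By (5.3), the functions $x\mapsto E(Tx)\Psi(Tx)$ are bounded in every Schwartz seminorm. The Fourier transform of $W(\cdot,0)$ is $E\Psi$, so the bound on $r_0$ follows. Finally,
$$E(t)\Psi(t)-\hat r_0(t)=\int_0^V\!\!\int e^{itu-vt^2/2}r(u,v)\,du\,dv.$$
Integration by parts in $u$ bounds this by $C_jMe^{-cT}(1+|t|)^{-j}$, and its derivative by $C_jM^2e^{-cT}(1+|t|)^{-j}$. This gives (5.6). $\square$

**A.4. Proof of Lemma 5.3.** Choose $\kappa_1\in(\kappa,4\gamma^2\kappa_*)$, and put
$$T_1=(\kappa_1L^2/M)^{1/3},\qquad b=\frac{2\gamma L}\pi,\qquad\xi=\frac{b^2}{MT_1^3}=\frac{4\gamma^2}{\pi^2\kappa_1}>\xi_*.$$
For small $c_0$ we have $\sqrt{2b}<T/2$. With a large constant $C_2$, define
$$H(t)=b\,U\Big(\frac{t^2}{2b}\Big)+MT_1\,J_{g,\xi}\Big(\frac{t^2}{T_1^2}\Big)+C_2M^2.$$
This function is bounded below and continuous on $\mathcal S\setminus\{0\}$. It is harmonic in the interior, off $(0,\sqrt{2b}]$ and $[T_1,\infty)$.

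We check that $\log|D|\le H$ on the boundary rays and on these two intervals.

- On the rays, $H\ge M|\operatorname{Im}t|$ by (A.3).
- On $(0,\sqrt{2b}]$, $H\ge t^2/2-\gamma L$ by (A.1).
- On $[T_1,\infty)$, the second term of $H$ equals $b^2/t^2$. By (A.2), $H\ge C_2M^2-Cb^4/T_1^6=(C_2-C\xi^2)M^2\ge0$.

Hence $(\log|D|-H)_+$ vanishes on these sets and is subharmonic in the interior of $\mathcal S$. It is bounded near $0$ and is $O(|t|)$ at infinity. The sector has opening $\pi/2$, so by the Phragmén–Lindelöf principle this function vanishes identically.

For $T/2\le t\le T$, (A.2) and (A.4) now give
$$\log|D(t)|\le-(\xi-\xi_*)MT_1\,\omega(T^2/T_1^2)+C_2M^2.$$
The factor $\omega(T^2/T_1^2)$ is a positive constant, and $M/T$ is small when $c_0$ is small. So the right side is at most $-cMT\le-cT$. $\square$
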